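# Risk-Averse Learning with Diffusing Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for risk-averse online optimization in changing environments are usually stated through a variation budget. We determine the optimal guarantee when the noise distribution diffuses. In each of $T$ rounds, the learner plays one action, observes $n$ samples of an unknown convex cost, and is scored by the Conditional Value at Risk (CVaR) at level $\alpha$. For Brownian noise, the minimax dynamic regret is $\min\{T,\,1+T^{3/5}(n\alpha)^{-2/5}\}$ for all $n$ and $\alpha$, up to dimension and logarithmic factors. Thus one sample per round gives $T^{3/5}$, and further samples help until the regret is polylogarithmic. The rate is the same for convex and strongly convex costs. With a constant drift, the Wasserstein variation is linear in $T$, yet the optimal single-sample regret is $T^{4/5}$. The upper bound follows from a general theorem that also covers every Markov process with bounded jump rate.

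## 1 Introduction

In online convex optimization, a decision maker acts repeatedly and learns from the costs it has paid. If the law of the noise changes over time, the natural benchmark is the best action of each round, and the shortfall is the dynamic regret [2]. If rare large costs matter more than the average, each round can be scored by its CVaR [3].

Wang, Wang, Yi, Zavlanos, Johansson and Hirche [1] combine these two features under zeroth-order feedback. They describe the environment by the budget $V_D=\sum_t W_1(\mathcal D_{t-1},\mathcal D_t)$, where $\mathcal D_t$ is the noise law in round $t$. Their Example 1 is a cloud of Brownian particles, for which $V_D$ is of order $\sqrt T$. Their bounds then become $T^{9/10}$ for convex costs and $T^{7/8}$ for strongly convex costs, and no number of samples improves these further.

A budget can be spent on abrupt changes, which a diffusion never makes. This raises a question about the example itself: *what is the optimal dynamic regret when the noise diffuses, and how much are additional samples worth?*

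### 1.1 Our Contributions

We introduce a speed parameter $\Lambda$ for a family of distributions. For Brownian noise it is logarithmic in $1/\alpha$, whatever the diffusivity and the initial law. Theorem 1 gives an algorithm with dynamic regret
$$\tilde{\mathcal O}\Big(T^{3/5}\big(\Lambda/(n\alpha)\big)^{2/5}+\Lambda\Big).$$
Theorem 2 matches the first term for Brownian noise, with or without drift. It holds even if the noise law is known and the cost is smooth and strongly convex.

Table 1 compares the rates. For the risk-neutral bound of [4], it uses the actual variation of the objective, which here is much smaller than $V_D$.

**Table 1.** Order of regret for fixed $\alpha$.

| Guarantee | Samples per round | No drift | Unit drift |
|---|---|---|---|
| [1], convex | $T^{2/5}$ or more | $T^{9/10}$ | $T$ |
| [1], strongly convex | $T^{1/2}$ or more | $T^{7/8}$ | $T$ |
| [4], $\alpha=1$ | $1$ | $T^{2/3}$ | $T^{5/6}$ |
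| This paper (tight) | $1$ | $T^{3/5}$ | $T^{4/5}$ |
| This paper (tight) | $n$ | $1+T^{3/5}n^{-2/5}$ | $T^{4/5}n^{-2/5}$ for $n\lesssim T^{3/4}$ |

CVaR need not be differentiable in time, and its minimizer can jump. However, CVaR is concave in the distribution. We deduce that the suboptimality of *every* action is nearly constant, in the multiplicative sense, over long batches. The algorithm uses this to shrink the suboptimality of an incumbent action from batch to batch, without restarting.

### 1.2 Related Works

CVaR learning from cost values was studied for a fixed law in [5], for games in [6], and under variation budgets in [1, 7]. The effective sample size $n\alpha$ is familiar from stationary CVaR bandits [8]. For risk-neutral convex bandits with function variation $V$, the optimal rate is $T^{2/3}V^{1/3}$ [2, 4]. Budget-based results allow rougher environments than ours.

The closest work concerns finitely many arms whose means are smooth in time. Jia et al. [9] obtained $T^{3/5}$ for two arms with twice differentiable means. Suk [10] obtained $T^{(\beta+1)/(2\beta+1)}$ for every smoothness $\beta$. These results do not cover a continuum of actions, CVaR, or vanishing sampling noise.

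Several of our tools are adapted from elsewhere.

- Concavity in a parameter is used to approximate solution paths in [11].
- Palindromic designs that cancel a linear trend are classical [12].
- Lemma 5 is a version of Renegar's radial transformation [13].
- Lemma 6 is a relative-error variant of the zeroth-order cutting-plane methods in [14, 15, 16], using the gradient identity of [17].
- The lower bound uses Assouad's method [19].

### 1.3 Outlines

Section 2 sets up the problem. Section 3 gives the algorithm and both bounds. Section 4 applies them to Brownian noise, and Section 5 concludes. All lemmas are proved in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$, $\gtrsim$ and $\mathcal O$ hide universal constants. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ also hide polynomials in $d$, $L_0D_x$, $\ln(D_x/r)$, $\ln T$ and $\ln(1/\alpha)$. Powers of two are $1,2,4,\dots$

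## 2 Problem formulation

The action set $\mathcal X\subset\mathbb R^d$ is compact and convex, has diameter $D_x$, and contains a ball of radius $r$. The cost $J:\mathcal X\times\Xi\to[0,1]$ is measurable and unknown.

### 2.1 CVaR

Let $\alpha\in(0,1]$ and $\varphi(p)=\min\{1,p/\alpha\}$. For a law $P$ on $[0,1]$, the mean of its worst $\alpha$-fraction is
$$\mathrm{CVaR}_\alpha[P]=\int_0^1\varphi\big(P((a,1])\big)\,da.\tag{1}$$
Let $C_t(x)$ be the CVaR of $J(x,\xi)$ under $\xi\sim\mathcal D_t$.

### 2.2 Diffusing distribution

**Definition 1 (Speed).** The family $(\mathcal D_t)_{t\in[1,3T]}$ has speed at most $\Lambda\ge1$ if, for every measurable $A$, the map $t\mapsto\mathcal D_t(A)$ is twice continuously differentiable and
$$|\partial_t^k\mathcal D_t(A)|\le(\Lambda/t)^k\big(\mathcal D_t(A)+\alpha\big),\qquad k=1,2.\tag{2}$$

**Lemma 1.**

1. Let $\mathcal D_t$ be the law of $\xi_0+\Sigma Z_t$, where $Z_t\sim\mathcal N(bt,tI_m)$, $\Sigma$ is any matrix, and $\xi_0$ is any independent random vector. Then (2) holds with $\Lambda=\mathcal O\big(\sqrt{m+\|b\|^2T}\,\ln(e/\alpha)\big)$.
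2. Let $\mathcal D_t=\mathcal D_0e^{\lambda t(P-I)}$ for any Markov kernel $P$, initial law $\mathcal D_0$ and rate $\lambda>0$. Then (2) holds with $\Lambda=\mathcal O\big(\sqrt{1+\lambda T}\,\ln(e/\alpha)\big)$.

Example 1 of [1] is the first case with $m=1$, $b=0$ and $\xi_0=0$.

### 2.3 Problem statement

**Assumption 1.** For every $\xi$, the function $J(\cdot,\xi)$ is convex and $L_0$-Lipschitz.

**Assumption 2.** The family $(\mathcal D_t)$ has speed at most $\Lambda$.

Under Assumption 1, each $C_t$ is convex and $L_0$-Lipschitz [5]. No regularity of $J$ in $\xi$ is required.

The learner knows $\mathcal X$, $L_0$, $\Lambda$, $n$, $\alpha$ and $T\ge2$. In round $t$ it plays $\hat x_t\in\mathcal X$ and sees $J(\hat x_t,\xi_t^i)$ for $n$ fresh independent draws $\xi_t^i\sim\mathcal D_t$. The gap of an action and the dynamic regret are
$$\Delta_t(x)=C_t(x)-\min_{\mathcal X}C_t,\qquad \mathrm{DR}(T)=\sum_{t=1}^T\Delta_t(\hat x_t).$$

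## 3 Main Result

We first collect the facts on which the algorithm rests. Pooling samples from several rounds causes only a second-order bias.

**Lemma 2.** Let Assumption 2 hold and $u\ge1$. Let $\pi$ be a probability measure with mean $\tau$ on a subinterval of $[u,3T]$ of length at most $u/\Lambda$. Then the CVaR of $J(x,\cdot)$ under $\int\mathcal D_t\,\pi(dt)$ is within $3(\Lambda/u)^2\,\mathrm{Var}(\pi)$ of $C_\tau(x)$.

The next lemma is the main structural fact. Its additive errors are, on average, quadratic in the batch length.

**Lemma 3.** Let Assumptions 1 and 2 hold. Let $2\le u\le T$, $\rho\le1/2$, and let $B\le\rho u/(2\Lambda)$ divide $u$. Split $[u,2u]$ into closed intervals $\mathcal T_j$ of length $B$. There are numbers $\omega_j\ge0$ such that
$$|\Delta_t(x)-\Delta_{t'}(x)|\le\rho\,\Delta_{t'}(x)+\omega_j\qquad(x\in\mathcal X;\ t,t'\in\mathcal T_j),\tag{3}$$
$$B\sum_j\omega_j\lesssim u\,\big(B\Lambda/(\rho u)\big)^2.\tag{4}$$

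**Lemma 4.** Let $\hat P$ be the empirical law of $M$ independent variables in $[0,1]$, and let $\bar P$ be the average of their laws. Then
$$\mathbb P\big\{|\mathrm{CVaR}_\alpha[\hat P]-\mathrm{CVaR}_\alpha[\bar P]|>\eta\big\}\le3e^{-M\alpha\eta^2/6}.$$

When $n$ is large, even one very bad action per batch is too costly. We therefore evaluate a candidate $x$ by how far one can move towards it from a good action $y$.

**Lemma 5.** Let $h$ be convex and $L_0$-Lipschitz on $\mathcal X$, with $h(y)=0$. For $0<R\le1$, define
$$\phi(x,s)=h(y+s(x-y))+(2s-1)R,\qquad G(x)=\frac1{\max\{s\in[0,1]:\phi(x,s)\le0\}}.$$

1. $G$ is convex and $1\le G\le(L_0D_x+2)/R$. If $\min h\le-R$, then $\min G=1$.
2. Let $\kappa\in(0,1)$ and $s\in[0,1]$. Suppose that $\phi(x,s)\le\kappa R$, and that either $s=1$ or $\phi(x,s)\ge-\kappa R$. Then $|sG(x)-1|\le\kappa$.

Call an answer $\hat G$ to a query $x$ *accurate* if $|G(x)/\hat G-1|\le\kappa$.

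**Lemma 6.** Given $\bar G\ge2$ and $\gamma\in(0,1)$, there are $\kappa\le1/100$ and a randomized procedure **Search**, making exactly $N$ adaptive queries in $\mathcal X$, with the following properties.

1. $N$ and $1/\kappa$ are at most polynomial in $d$ and $\ln(\bar GD_x/(r\gamma))$.
2. Let $G:\mathcal X\to[1,\bar G]$ be convex with $\min G=1$, and let the answers follow any non-anticipating rule. The probability that all answers are accurate and yet every query has $G>3/2$ is at most $\gamma$.

**Parameters.** Take $\bar G=(L_0D_x+2)T^2$ and $\gamma=1/(4T^2)$, with $\kappa$ and $N$ from Lemma 6. Put $K=\lceil\log_2\bar G\rceil+2$ and $\rho=\kappa/100$. Let $Q$ be the least power of two that is at least $8NK^3$.

Time is divided into phases $[u,2u)$ for $u=1,2,4,\dots$ In phase $u$, put $\ell=u/\Lambda$. Let $W$ be the least power of two that is at least $\max\{(n\alpha)^{-1/5}\ell^{4/5},\ell^{1/2}\}$, and set
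$$B=QW,\qquad \varepsilon=2\sqrt{\frac{3\ln(12T^2)}{n\alpha W}}+2\Big(\frac B\ell\Big)^2,\qquad\varepsilon_w=\varepsilon\sqrt{W/w}.$$
The phase is *idle* if $B>\rho\ell/2$. Otherwise it is *active* and is split into batches of $B$ rounds.

Within a batch the incumbent $y$ is fixed, and we write $h_t(x)=C_t(x)-C_t(y)$. The algorithm uses three routines.

**Compare$(z_1,\dots,z_k;w)$.** Play $y,z_1,\dots,z_k,z_k,\dots,z_1,y$, each for $w$ consecutive rounds. For each $i$, output $\hat h(z_i)$, the empirical CVaR of the $2wn$ samples of $z_i$ minus that of $y$. All these actions have the same mean playing time, which we call the *midpoint*.

**Probe$(z,R)$.** For $k=1,\dots,W$, let $z_k=y+(k/W)(z-y)$. At step $k$, run Compare$(z_k;w)$ for each power of two $w$ dividing $k$, in increasing order. Return $+\infty$ as soon as an output exceeds $2R+\varepsilon_w$. If this never happens, return the last output, which has $z_k=z$ and $w=W$.

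**Trial$(R)$.**

1. Run Search. For a query $x$, write $\hat\phi(s)=\mathrm{Probe}(y+s(x-y),R)+(2s-1)R$.
   - If $\hat\phi(1)\le0$, take $s=1$.
   - Otherwise start from $[s,s']=[0,1]$ and bisect $K-1$ times. Replace $s$ by the centre if $\hat\phi\le0$ there, and replace $s'$ by the centre if not.
   - Answer $1/s$ (or $1$ if $s=0$), and store $s$ and $z=y+s(x-y)$.
2. Play $y$ until the trial has lasted $4NK^2W$ rounds.
3. Run Compare on the $N$ stored points with $w=W$.

The trial is *confirmed* if, for every stored pair, $\hat h(z)+(2s-1)R$ is at most $\kappa R/2$ and, when $s<1$, at least $-\kappa R/2$. It is *successful* if it is confirmed and some stored pair has $s\ge0.65$.

> **Algorithm 1: Risk-averse tracking without restarts**
>
> Start from any $y\in\mathcal X$. In idle phases, play $y$. In each batch of an active phase:
>
> 1. Set $y^+\leftarrow y$.
> 2. For $R=2\varepsilon/\kappa,\,4\varepsilon/\kappa,\,8\varepsilon/\kappa,\dots$, while $R\le1$, run Trial$(R)$.
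>    - If it is successful, set $y^+$ to a stored point with $s\ge0.65$.
>    - If it is confirmed but not successful, leave the loop.
> 3. Play $y$ until the batch ends. Set $y\leftarrow y^+$.

A probe lasts at most $4W(1+\log_2W)\le4KW$ rounds, so a trial lasts at most $8NK^2W$ rounds. Since $\varepsilon\ge T^{-2}$, there are at most $K$ trials, and they fit in the batch.

### 3.1 Convex case

**Theorem 1.** Let Assumptions 1 and 2 hold. For every $n\ge1$ and $\alpha\in(0,1]$, Algorithm 1 achieves
$$\mathrm{DR}(T)=\tilde{\mathcal O}\Big(T^{3/5}\big(\Lambda/(n\alpha)\big)^{2/5}+\Lambda\Big)$$
with probability at least $1-1/T$, and hence also in expectation.

*Proof.* Gaps are nonnegative, so we may let the algorithm finish its last phase, which ends before round $2T$.

**Step 1: the good event.** The schedule of a call to Compare is fixed when the call starts. Apply Lemma 4 conditionally on the past, and Lemma 2 with $\mathrm{Var}(\pi)\le B^2/4$. Except with probability $\gamma$ per empirical CVaR, a call with midpoint $t$ satisfies
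$$|\hat h(z)-h_t(z)|\le\varepsilon_w.\tag{5}$$

Let $\phi_t$ and $G_t$ be the functions of Lemma 5 for $h=h_t$. The midpoint $\tau$ of a trial's final comparison is known when the trial starts. Hence $G_\tau$ is fixed before Search runs, and $G_\tau\le\bar G$. Lemma 6 applies whenever $\min G_\tau=1$.

There are at most $T$ empirical CVaRs and at most $T$ trials. With probability at least $1-1/T$, therefore, (5) always holds and the exceptional event of Lemma 6 never occurs. We work on this event.

Fix a batch, with closed time interval $\mathcal T$ and number $\omega$ from Lemma 3. Let $\Gamma$ be the gap of $y$ at the start of the batch, and put $\eta=10(\varepsilon+\omega)/\kappa$. By (3), $\Delta_t(y)\le2\Gamma+\omega$ on $\mathcal T$.

**Step 2: consequences of confirmation.** We have $\varepsilon\le\kappa R/2$. In a confirmed trial, (5) and Lemma 5 thus show that all answers were accurate for $G_\tau$. Two facts follow.

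**(a)** If $\Delta_\tau(y)\ge R$, a confirmed trial is successful. Indeed $\min G_\tau=1$, so some query has $G_\tau\le3/2$. That query has $s\ge2(1-\kappa)/3\ge0.65$.

**(b)** The point $z$ selected in a successful trial has $h_\tau(z)\le\kappa R-0.3R\le-R/4$. In particular, $R\le4(2\Gamma+\omega)$.

**Step 3: every trial with $R\ge\max\{\Gamma/4,\eta\}$ is confirmed.** Suppose a point $z$ has $h_{t'}(z)\le2R$ for some $t'\in\mathcal T$. Applying (3) to $z$ and to $y$ gives, for all $t\in\mathcal T$,
$$|h_t(z)-h_{t'}(z)|\le\rho(2R+4\Gamma+2\omega)+2\omega\le\nu:=18\rho R+3\omega.\tag{6}$$

Consider a query $x$ with stored pair $(s,z)$. If $s=0$, then $\phi_\tau(x,s)<0$. If $s>0$, then (5) gives $\phi_t(x,s)\le\varepsilon$ at some $t\in\mathcal T$. Then $h_t(z)\le2R$, and (6) applies. In both cases $\phi_\tau(x,s)\le\varepsilon+\nu$.

Now let $s<1$. The right endpoint $s'$ satisfies $\phi_t(x,s')\ge-\varepsilon$ at some $t\in\mathcal T$. If its probe returned a finite value, this follows from (5). If the probe returned $+\infty$, then $h_t>2R$ somewhere on the probed segment. By convexity, $h_t>2R$ also at its far end, which suffices.

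Either $\phi_\tau(x,s')\ge0$, or $h_\tau\le R$ at $y+s'(x-y)$ and (6) applies. In both cases $\phi_\tau(x,s')\ge-\varepsilon-\nu$. The function $\phi_\tau(x,\cdot)$ is $(L_0D_x+2)$-Lipschitz, and $s'-s\le1/\bar G$. Hence $\phi_\tau(x,s)\ge-2\varepsilon-\nu$.

The final comparison adds an error of at most $\varepsilon$. The trial is confirmed because
$$3\varepsilon+\nu=3(\varepsilon+\omega)+0.18\,\kappa R\le\kappa R/2.$$

**Step 4: contraction.** Let $\Gamma'$ be the gap of $y^+$ at the start of the next batch. We claim that
$$\Gamma'\le0.95\,\Gamma+5\eta.\tag{7}$$

Suppose first that $\Gamma\le4\eta$. By (b), $y^+$ is no worse than $y$ at some time in $\mathcal T$. Two applications of (3) give $\Gamma'\le(1+\rho)^2\Gamma+3\omega\le5\eta$.

Suppose next that $\Gamma>4\eta$. Then (3) gives $\Delta_t(y)\ge\Gamma/2$ throughout $\mathcal T$. By (a), the loop is not left at any level $R\le\Gamma/2$. The first level is below $\Gamma/4$, and $\Gamma\le1$, so the loop reaches a level in $(\Gamma/4,\Gamma/2]$. That trial is successful by Step 3 and (a). The last successful trial therefore has $R>\Gamma/4$. By (b) and (3),
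$$\Gamma'\le(1+\rho)\big((1+\rho)\Gamma+\omega-\Gamma/16\big)+\omega\le0.95\,\Gamma+3\omega.$$

**Step 5: the regret of a batch.** By Step 3 and (b), the loop is left at any level with $R\ge\eta$ and $R>4(2\Gamma+\omega)$. So every level used satisfies $R\lesssim\Gamma+\eta$.

Suppose $h_{t'}(z)\le a$ for some $t'\in\mathcal T$ and $a\ge0$. By convexity and (3),
$$\Delta_t(z')\lesssim\Gamma+\omega+a\qquad(z'\in[y,z],\ t\in\mathcal T).\tag{8}$$
Charge $\mathcal O(\Gamma+\eta)$ to every round. This pays for all plays of $y$. It also pays for the final comparisons, since every stored point has $h_t\le2R$ at some time. It remains to bound the *excess* above this charge during probes.

Let $k^*$ be the last step that a probe begins. A passed comparison of width $w$ at $z_k$ shows that $h_t(z_k)\le2R+2\varepsilon_w$ at its midpoint $t$. By (8), the excess of each of $z_1,\dots,z_k$ is then $\mathcal O(\varepsilon_w)$.

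Let $k<k^*$ and let $w$ be a power of two dividing $k$. One of the completed steps $k,\dots,k^*-1$ is divisible by a power of two larger than $(k^*-k)/2$. So the excess of $z_k$ is
$$\mathcal O\Big(\varepsilon\sqrt{W/\max\{w,k^*-k\}}\Big).$$
For the $i$-th last multiple of $w$ below $k^*$, the maximum is at least $iw/2$. The comparisons of width $w$ before step $k^*$ thus have total excess
$$\lesssim\sum_{i\le W/w}w\,\varepsilon\sqrt{W/(iw)}\lesssim W\varepsilon.$$

At step $k^*$, a width $w\ge2$ is run only after width $w/2$ has passed. Its excess is $\mathcal O(w\varepsilon_{w/2})=\mathcal O(W\varepsilon)$. Width $1$ has excess $\mathcal O(\varepsilon_1+L_0D_x/W)$, because $z_{k^*}$ is within $D_x/W$ of $z_{k^*-1}$, where $z_0=y$.

There are at most $K$ widths and at most $NK^2$ probes. The regret of the batch is therefore
$$\lesssim B\big(\Gamma+\eta+L_0D_x/W^2\big).\tag{9}$$

**Step 6: summation.** Put $a_u=(n\alpha\ell)^{-2/5}+1/\ell$. For $\ell\ge1$, the choice of $W$ gives
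$$(W/\ell)^2\le4a_u,\qquad(n\alpha W)^{-1/2}\le a_u,\qquad W^{-2}\le a_u.\tag{10}$$
In an idle phase, either $\ell<1$ or $W/\ell>\rho/(2Q)$. In both cases its length satisfies $u\lesssim(Q/\rho)^2ua_u$.

From one phase to the next, $W$ at most doubles. Hence all idle phases precede all active ones. The first phase is idle.

Number the batches consecutively across phases. Each active phase has at least $200$ batches, so $B_j\le2^{1+(j-i)/200}B_i$ for $i\le j$. Since $0.95\cdot2^{1/200}<1$, unrolling (7) gives
$$\sum_jB_j\Gamma_j\lesssim B_1+\sum_jB_j\eta_j.$$
Here $B_1$ is at most the length of the last idle phase. By (4) and (10), the batches of phase $u$ contribute $\mathcal O(Q^2\rho^{-3}ua_u)$ to the last sum. Combining this with (9) yields
$$\mathrm{DR}(T)\lesssim(1+L_0D_x)\,Q^2\rho^{-3}\sum_{u=2^i\le T}\Big(u^{3/5}\big(\Lambda/(n\alpha)\big)^{2/5}+\Lambda\Big).$$
Both $Q$ and $1/\rho$ are $\tilde{\mathcal O}(1)$, which proves the theorem. ∎

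**Remark 1.** By Lemma 1, one sample per round gives regret $\tilde{\mathcal O}(T^{4/5}\alpha^{-2/5})$ for every unit-rate Markov jump process on any state space. No mixing assumption is needed.

### 3.2 Strongly convex case

Strong convexity improves the bounds of [1]. The next theorem shows that it does not improve the optimal rate under diffusion.

**Theorem 2.** Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $\mathcal D_t=\mathcal N(bt,t)$ with $b\ge0$, and put $\ell=T/(1+b\sqrt T)$. Suppose that $T$ exceeds a universal constant and $n\alpha\le\ell^4$. For every algorithm, even one that knows $b$, there is a cost $J$ with values in $[0,1]$ such that
$$\mathbb E\,\mathrm{DR}(T)\gtrsim T\min\{1,(n\alpha\ell)^{-2/5}\}.$$
This cost is $1$-Lipschitz in $x$, is $(3/\alpha)$-Lipschitz in $\xi$, and satisfies $\frac14I\preceq\nabla_x^2J\preceq I$.

*Proof.* We build a cost whose minimizer is carried by the diffusion through many small cells, each hiding an unknown sign.

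**Step 1: the costs.** For $j\in\mathbb Z$, let $I_j=(j-\alpha/4,j+\alpha/4)$. Let $\chi(\xi)=1-4|\xi-j|/\alpha$ on $I_j$, and let $\chi=0$ outside these intervals.

Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $|\psi|,|\psi'|,|\psi''|\le1/4$ and $\psi(z)=c_0z$ on $[-1/4,1/4]$, where $c_0>0$. Let $\zeta=c_1\min\{1,(n\alpha\ell)^{-1/5}\}$ for a small universal $c_1\in(0,1]$.

Put $k(j)=\lfloor j/\sqrt T\rfloor$. For $\theta_{k,i}\in\{-1,0,1\}$ and shifts $\vartheta_1,\vartheta_2$ chosen below, define
$$g_j(z)=-\frac z4\cos\Big(\frac j{\sqrt T}+\vartheta_1\Big)+\zeta^2\sum_{i\in\mathbb Z}\theta_{k(j),i}\,\psi\Big(\frac z\zeta-i-\vartheta_2\Big),$$
$$J_\theta(x,\xi)=\frac{\|x\|^2}4+\frac12\Big(\chi(\xi)+\chi(\xi)(1-\chi(\xi))\,g_j(x_1)\Big).$$
In the second formula, $j$ is the integer nearest to $\xi$ and $x_1$ is the first coordinate of $x$. On $[-1,1]$ we have $|g_j|,|g_j'|\le1/2$ and $|g_j''|\le1/4$. The stated regularity follows. *Cell* $i$ is the open interval of length $\zeta$ centred at $(i+\vartheta_2)\zeta$.

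Let $p_t$ be the density of $\mathcal D_t$. By unimodality, $\sum_jp_t(j+v)\le2$ for all $v$ and $t\ge1$. Hence $\mathcal D_t(\chi>0)\le\alpha$, and (1) gives
$$C_t(x)=\mathrm{const}_t+\frac{\|x\|^2}4+\sum_jA_j(t)g_j(x_1),$$
$$A_j(t)=\frac1{2\alpha}\int_{I_j}\chi(1-\chi)p_t=\frac1{24}\,\mathbb E\,p_t(j+V).$$
Here $V$ is a random variable in $[-1/4,1/4]$ whose law does not depend on $j$ or $t$. In particular, $\sum_jA_j(t)\le1/12$.

Put $\bar z(t)=\frac12\sum_jA_j(t)\cos(j/\sqrt T+\vartheta_1)$. Suppose $\bar z(t)$ is within $\zeta/8$ of the centre of cell $i$. Then the minimizer $x_t^*(\theta)$ has first coordinate
$$\bar z(t)-2c_0\zeta\sum_jA_j(t)\,\theta_{k(j),i},\tag{11}$$
and its other coordinates are zero. Indeed, the second term is at most $\zeta/24$ in absolute value. The point therefore lies where $\psi$ is linear, and the gradient of $C_t$ vanishes there.

Let $t\in[T/2,T]$ and $k_t=\lfloor bt/\sqrt T\rfloor$. At least $\sqrt T-1$ integers $j$ have $k(j)=k_t$, and they all lie within $\sqrt T$ of $bt$. Their weights $A_j(t)$ thus sum to $\gtrsim1$. Flipping the sign $\theta_{k_t,i}$ moves (11) by $\gtrsim\zeta$.

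**Step 2: the minimizer visits many cells.** For $t\in[T/2,T]$, the equation $\partial_tp_t=\frac12p_t''-bp_t'$ gives
$$\|\partial_tp_t\|_{L^1}\lesssim1/\ell,\qquad\|\partial_tp_t'\|_{L^1}\lesssim1/(\ell\sqrt T).$$
Recall that $|\sum_jf(j)-\int f|\le\int|f'|$. Replacing the sum in $\bar z'(t)$ by an integral and dropping the shift $V$ therefore gives
$$\bar z'(t)=\frac1{48}\frac d{dt}\Big[e^{-t/(2T)}\cos\Big(\frac{bt}{\sqrt T}+\vartheta_1\Big)\Big]+\mathcal O\Big(\frac1{\ell\sqrt T}\Big).$$
The derivative of the bracket equals
$$e^{-t/(2T)}\sqrt{\frac1{4T^2}+\frac{b^2}T}\;\cos\Big(\frac{bt}{\sqrt T}+\vartheta_1+\vartheta_0\Big),$$
where $\vartheta_0$ depends only on $b$ and $T$. Let $\mathcal S\subseteq[T/2,T]$ be the set on which this last cosine has absolute value at least $1/2$. For large $T$, we have $|\bar z'|\gtrsim1/\ell$ on $\mathcal S$.

By averaging, choose $\vartheta_1$ so that $\mathcal S$ contains at least two thirds of the integers in $[T/2,T]$. Then choose $\vartheta_2$ so that, for at least a quarter of these, $\bar z(t)$ is within $\zeta/8$ of a cell centre. Let $\mathcal S_{k,i}$ consist of those rounds that have $k_t=k$ and cell $i$.

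On $\{t:k_t=k\}$, the argument of the cosine varies by less than $1<\pi/3$. This set therefore meets $\mathcal S$ in at most one interval, on which $\bar z$ is monotone. It follows that
$$\sum_{k,i}|\mathcal S_{k,i}|\ge T/12,\qquad|\mathcal S_{k,i}|\lesssim1+\ell\zeta.\tag{12}$$
Draw independent uniform signs $\theta_{k,i}$ for the pairs with $\mathcal S_{k,i}\ne\emptyset$, and set the others to zero.

**Step 3: information.** Reveal with each sample which half of which $I_j$ contains $\xi$, if any. The law of this label does not depend on $\theta$. Given a label in $I_j$, the variable $\chi$ has a density $q$ on $(0,1)$ with
$$|(\ln q)'|\le\beta_{j,t}:=1+|j-bt|/t.$$

The observation is equivalent to $Y=\chi+g\chi(1-\chi)$, where $g=g_j(x_1)$. For $|g|\le1/2$, this map is an increasing bijection of $(0,1)$. So $Y$ has density $f_g=q(\chi)/(1+g(1-2\chi))$, with $\chi$ regarded as a function of $(Y,g)$. At fixed $Y$ we have $|\partial_g\chi|\le1/2$, and hence $|\partial_g\ln f_g|\le\beta_{j,t}/2+3\le4\beta_{j,t}$.

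Flipping $\theta_{k,i}$ changes $g$ by at most $\zeta^2/2$. It does so only if $k(j)=k$ and $x_1$ lies in cell $i$. By Hoeffding's lemma, a log-likelihood ratio bounded by $a$ in absolute value gives Kullback–Leibler divergence at most $a^2/2$. The conditional divergence of one sample is thus at most $2\beta_{j,t}^2\zeta^4$.

Gaussian decay gives $\sum_j\mathcal D_t(I_j)\beta_{j,t}^2\lesssim\alpha$ for all $t\ge1$. Let $\mathrm{KL}_{k,i}(\theta)$ be the divergence between the laws of the whole history before and after the flip. Each action lies in at most one cell, so the chain rule gives
$$\sum_{k,i}\mathrm{KL}_{k,i}(\theta)\lesssim n\alpha\zeta^4T.\tag{13}$$

**Step 4: conclusion.** Strong convexity gives $\Delta_t(x)\ge\|x-x_t^*\|^2/8$. Let $t\in\mathcal S_{k,i}$, and let $\theta'$ be $\theta$ with $\theta_{k,i}$ flipped. By Step 1, the gaps of any action under $\theta$ and $\theta'$ sum to $\gtrsim\zeta^2$.

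The two expected regrets in round $t$ therefore sum to $\gtrsim\zeta^2(1-\mathrm{TV})$, where TV is the total variation distance between the two histories. Pinsker's inequality gives $1-\mathrm{TV}\ge\frac12-\frac14\mathrm{KL}_{k,i}(\theta)$. Averaging over $\theta$ and using (12) and (13), we obtain
$$\mathbb E\,\mathrm{DR}(T)\gtrsim\zeta^2T\Big(\frac1{24}-\mathcal O\big(n\alpha\zeta^4+n\alpha\ell\zeta^5\big)\Big).$$
We have $n\alpha\ell\zeta^5\le c_1^5$. Since $n\alpha\le\ell^4$, also $n\alpha\zeta^4\le c_1^4$. For small $c_1$ the right side is $\gtrsim\zeta^2T$, and some fixed $\theta$ attains this bound. ∎

**Remark 2.** For $b=0$ and $n=\alpha=1$, these instances satisfy $|\partial_t^kC_t(x)|\le\|\partial_t^kp_t\|_{L^1}$, which is a constant times $t^{-k}$ for every $k$. With finitely many arms, unlimited smoothness in time drives the regret exponent towards $1/2$ [10]. With a continuum of actions, the exponent stays at $3/5$.

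## 4 Application to Brownian noise

**Corollary 1.** Let $\mathcal X$ be the unit ball, $L_0=1$, $\mathcal D_t=\mathcal N(bt,t)$, and let $T$ exceed a universal constant. The following statements hold both for convex costs and for $\frac14$-strongly convex costs.

1. If $b=0$, then for all $n$ and $\alpha$ the minimax expected dynamic regret is
$$\tilde\Theta\big(\min\{T,\ 1+T^{3/5}(n\alpha)^{-2/5}\}\big).$$
2. If $b\ge0$, $\ell=T/(1+b\sqrt T)\ge1$ and $n\alpha\le\ell^{3/2}$, it is
$$\tilde\Theta\big(\min\{T,\ T^{3/5}(1+b^2T)^{1/5}(n\alpha)^{-2/5}\}\big).$$

*Proof.* Lemma 1 gives $\Lambda=\tilde{\mathcal O}(T/\ell)$. The upper bounds follow from Theorem 1 and $\mathrm{DR}(T)\le T$. In part 2, the condition $n\alpha\le\ell^{3/2}$ lets the first term of Theorem 1 absorb the second.

Theorem 2 gives the lower bounds whenever $n\alpha\le\ell^{3/2}$. In part 1, the remaining case $n\alpha>T^{3/2}$ needs only a constant lower bound. This follows from the first round and the two costs $\|x\pm e_1/2\|^2/4$, where $e_1$ is a unit vector. ∎

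For instance, fix $\alpha$ and take $b=0$. The sample size $n\asymp\sqrt T$, at which the strongly convex bound of [1] stops improving, yields regret $T^{2/5}$ instead of $T^{7/8}$. Additional samples continue to help until $n\alpha\asymp T^{3/2}$.

## 5 Conclusions

For Brownian noise, we determined the minimax dynamic regret of CVaR learning in the horizon, the sample size and the risk level, up to dimension and logarithmic factors. The rate is lower than variation budgets suggest, and strong convexity does not change it.

Three limitations remain. The hidden polynomial factors in Theorem 1 are large, so Algorithm 1 establishes the rate but is not intended for practical use. The algorithm needs an upper bound on $\Lambda$, although without drift Lemma 1 supplies one that does not involve the diffusivity or the initial law. Finally, with drift and $n\alpha>\ell^{3/2}$, we have not shown that the additive term $\Lambda$ is necessary.

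## 6 Appendix

*Proof of Lemma 1.* In both cases $\mathcal D_t(A)=\mathbb Ef(Z_t)$ for a function $0\le f\le1$ that does not depend on $t$. Here $Z_t$ is $\mathcal N(bt,tI_m)$ or Poisson with mean $\lambda t$. Let $S$ and $S'$ be the first two time derivatives of its log-density. Then
$$\partial_t\mathcal D_t(A)=\mathbb E[fS],\qquad\partial_t^2\mathcal D_t(A)=\mathbb E[f(S^2+S')].$$
In the Gaussian case, writing $Z_t=bt+\sqrt tZ$,
$$tS=\tfrac12(\|Z\|^2-m)+\sqrt t\langle b,Z\rangle,\qquad t^2S'=-2tS-\tfrac m2-\|b\|^2t.$$
In the Poisson case, $tS=Z_t-\lambda t$ and $t^2S'=-tS-\lambda t$.

Let $v=m+\|b\|^2T$ or $v=1+\lambda T$, respectively. Standard sub-exponential moment bounds give $\|tS\|_{L^q}\lesssim q\sqrt v$ for $q\ge1$. Hence $\|t^2(S^2+S')\|_{L^q}\lesssim q^2v$. For $q=\ln(e/\alpha)$ and any $Y$, Hölder's inequality gives
$$\mathbb E[f|Y|]\le(\mathbb Ef+\alpha)^{1-1/q}\|Y\|_{L^q}\le e(\mathbb Ef+\alpha)\|Y\|_{L^q}.$$
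Apply this to $Y=S$ and $Y=S^2+S'$. ∎

*Proof of Lemma 2.* Fix $a$ and put $p(t)=\mathcal D_t(J(x,\cdot)>a)$. If $p\ge\alpha$ on the whole interval, then $\varphi(\int p\,d\pi)=\varphi(p(\tau))=1$.

Otherwise, (2) with $k=1$ and Grönwall's inequality give $p+\alpha\le2e\alpha$ on the interval. Then (2) with $k=2$ gives $|p''|\le2e\alpha(\Lambda/u)^2$. By Taylor's theorem,
$$\Big|\int p\,d\pi-p(\tau)\Big|\le e\alpha(\Lambda/u)^2\,\mathrm{Var}(\pi).$$
The function $\varphi$ is $(1/\alpha)$-Lipschitz. Integrating over $a$ in (1) proves the claim. ∎

*Proof of Lemma 3.* Since $\varphi$ is concave, $\int C_t(x)\,\pi(dt)$ is at most the CVaR under the mixture. Apply Lemma 2 with $u/2$ in place of $u$. It shows that
$$\tilde C_t(x)=C_t(x)-12(\Lambda t/u)^2$$
is concave in $t$ on every sufficiently short subinterval of $[u/2,3u]$, and hence on all of it.

By (1) and (2), $|\partial_tC_t(x)|\le2\Lambda/t$ almost everywhere. So $v(t)=\min_x\tilde C_t(x)$ is concave and $\mathcal O(\Lambda^2/u)$-Lipschitz on $[u/2,3u]$.

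Extend $\mathcal T_j$ by $B/\rho$ on each side to an interval $\mathcal T_j^+\subseteq[u/2,3u]$. Let $\lambda_j$ be the chord of $v$ over $\mathcal T_j^+$, and put $\omega_j=2\max_{\mathcal T_j^+}(v-\lambda_j)$. The function $q(t)=\tilde C_t(x)-\lambda_j(t)$ is concave on $\mathcal T_j^+$, and
$$0\le\Delta_t(x)\le q(t)\le\Delta_t(x)+\omega_j/2.$$

Let $t,t'\in\mathcal T_j$. Write $t'$ as a convex combination of $t$ and an endpoint of $\mathcal T_j^+$. The weight of $t$ is at least $1/(1+\rho)$, and $q\ge0$, so $q(t)\le(1+\rho)q(t')$. By symmetry, $|q(t)-q(t')|\le\rho q(t')$. This gives (3).

Finally, $\omega_j$ is at most $|\mathcal T_j^+|\le3B/\rho$ times the decrease of the slope of $v$ over $\mathcal T_j^+$. Each point lies in at most $3/\rho$ of these intervals. The total decrease of the slope is $\mathcal O(\Lambda^2/u)$, and (4) follows. ∎

*Proof of Lemma 4.* Fix $a$, and let $\hat p$ and $\bar p$ be the masses of $(a,1]$ under $\hat P$ and $\bar P$. Put $X_a=|\varphi(\hat p)-\varphi(\bar p)|\le1$, and let $\eta\le1$.

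If $\bar p\le\alpha$, then $X_a>\eta$ implies $|\hat p-\bar p|>\alpha\eta$, and Bernstein's inequality applies. If $\bar p>\alpha$, it implies $\hat p<(1-\eta)\bar p$, and Chernoff's inequality applies. In both cases $\mathbb P\{X_a>\eta\}\le2e^{-M\alpha\eta^2/3}$.

Integrating this tail gives $\mathbb E\exp(M\alpha X_a^2/6)\le3$. By Jensen's inequality, the same bound holds with $\int_0^1X_a\,da$ in place of $X_a$. Now use (1) and Markov's inequality. ∎

*Proof of Lemma 5.* The function $\phi(x,\cdot)$ is convex and equals $-R$ at $0$. Hence $G(x)\le\lambda$ exactly when $\lambda\ge1$ and
$$\lambda\,h\big(y+(x-y)/\lambda\big)+(2-\lambda)R\le0.$$
The perspective of a convex function is jointly convex, so $G$ has a convex epigraph. The upper bound on $G$ follows from $\phi(x,s)\le s(L_0D_x+2)-R$. If $h(x)\le-R$, then $\phi(x,1)\le0$ and $G(x)=1$.

For part 2, put $s^*=1/G(x)$. Convexity and $\phi(x,s)\le\kappa R$ give $\phi(x,s/(1+\kappa))\le0$. So $s/s^*\le1+\kappa$. If $s<s^*$, then $s<1$ and
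$$-\kappa R\le\phi(x,s)\le-(1-s/s^*)R.$$
So $s/s^*\ge1-\kappa$. ∎

*Proof of Lemma 6.* We use the shallow-cut ellipsoid update [18, Section 3.3]. Suppose the boundary of a half-space passes within $1/(2d)$ of the origin. Then its intersection with the unit ball lies in an explicit ellipsoid whose volume is at most $e^{-1/(20d)}$ times that of the ball.

By convexity, $\mathcal G=\{G\le5/4\}$ contains a ball of radius $r/(4\bar G)$. Search starts from a ball of radius $D_x$ containing $\mathcal X$ and makes $N_0=\lfloor20d^2\ln(4\bar GD_x/r)\rfloor+1$ cuts. By volume, these cannot all retain $\mathcal G$. It therefore suffices to design a cut that retains $\mathcal G$, outside an event of probability $\gamma/N_0$, whenever the answers are accurate and all queries have $G>3/2$.

Use coordinates in which the current ellipsoid, which contains $\mathcal G$, is the unit ball. Let $K=\lceil\log_2\bar G\rceil+2$ and $\sigma=1/(2dK)$. Starting from $p=0$, repeat the following.

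- If one of the $2d$ neighbours $p\pm\sigma e_i$ is outside $\mathcal X$, cut with a half-space that contains $\mathcal X$ and has this neighbour on its boundary. This completes the cut.
- Otherwise query the neighbours, and query $p$ if it has no answer yet. If some neighbour's answer exceeds twice that of $p$, move there and keep that answer. If none does, stop moving.

Any two accurate answers have ratio less than $2\bar G$, so there are fewer than $K-1$ moves. Every point examined thus has norm at most $1/(2d)$.

Suppose the moves stop at $p$, and put $M=G(p)>3/2$. Then $G\le3M$ at the neighbours. By convexity, $G\le3M$ on the ball of radius $2\varrho=\sigma/\sqrt d$ about $p$. So $G$ is $(3M/\varrho)$-Lipschitz on the concentric ball of radius $\varrho$.

Let $\delta=\varrho^2/144$, and let $G^\delta$ be the average of $G$ over balls of radius $\delta$. For $v$ uniform on the unit sphere, the identity of [17] gives
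$$g:=\nabla G^\delta(p)=\frac d\delta\,\mathbb E[G(p+\delta v)v].$$

Let $x\in\mathcal G$, so that $\|x-p\|\le2$ and $G(x)\le5M/6$. Put $x'=p+\varrho(x-p)/4$. Convexity gives $G(x')\le M-\varrho M/24$, and hence $G^\delta(x')\le M-\varrho M/48$. Also $G^\delta(p)\ge M$ by Jensen's inequality. Convexity of $G^\delta$ now yields
$$\langle g,x-p\rangle\le-M/12.$$

Estimate $g$ by an average $\hat g$ over fresh independent directions, using the answers in place of $G$. With $\kappa=\delta/(360d)$, the errors in the answers contribute at most $M/60$. Take a large universal multiple of $d(d/\delta)^2\ln(2dN_0/\gamma)$ directions. By Hoeffding's inequality in each coordinate, the sampling error of the exact values is then at most $M/60$, except with probability $\gamma/N_0$.

Outside that event, $\langle\hat g,x-p\rangle<0$ on $\mathcal G$, and we cut through $p$ with normal $\hat g$. If the answers ever cause too many moves or give $\hat g=0$, Search stops. Dummy queries bring the total to a fixed number $N$. Both $N$ and $1/\kappa$ obey the stated polynomial bound. ∎
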